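# Online estimation of a polynomial drift for jump-diffusions hidden in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift parameter of a jump-diffusion whose coordinates are all observed in additive white noise of fixed intensity. The drift is a polynomial of degree $p$, affine in the parameter. The volatility and the jumps are unknown: they may form any martingale for which the signal has bounded moments and excites the parameter. Our estimators are recursions of fixed finite dimension, and they compute no filter. For $p\le2$ and signals with stable time averages, a suitably tuned recursion converges almost surely to the true parameter, with error of order $t^{-1/2}$ in probability. For $p\ge3$ we attain the rate $T^{-1/p+\eta}$ for every $\eta>0$, uniformly over the noise. In scalar one-parameter models whose drift points into some interval, no estimator, online or offline, improves the exponent $1/p$ uniformly over the noise. For the drift $-\theta\tanh x$, no uniform polynomial rate is possible.

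**Keywords:** SGDCT, online estimation, jump-diffusion, partial observation, instrumental variables, minimax rate.

## 1. Introduction

A model is often better understood through its mean dynamics than through its shocks, and its state is seldom measured exactly. In this paper we learn the mean dynamics in real time from noisy measurements, without a model for the shocks. The signal $X$ takes values in $\mathbb R^n$ and satisfies

$$dX_t=b(X_t,\theta^*)\,dt+dM_t,\tag{1.1}$$

where $\theta^*\in\mathbb R^d$ is unknown and $M$ is a martingale of unknown law. The leading case is the jump-diffusion

$$dM_t=\sigma(X_t)\,dB_t+\int\xi(X_{t-},z)\,\tilde\mu(dt,dz),\tag{1.2}$$

with unknown $\sigma$, $\xi$ and Lévy measure. Stochastic volatility and clustered jumps are also allowed. The agent sees only

$$dY_t=X_t\,dt+dW_t,\tag{1.3}$$

where $W$ is a standard Brownian motion independent of $X$.

When $X$ is observed, Bhudisaksang and Cartea (2021) study stochastic gradient descent in continuous time (SGDCT) for (1.1)–(1.2), and show that the gradient of its objective tends to zero. They stress that control applications need an estimator that forms a Markov process together with the signal, and they propose the partially observed problem for future work. The likelihood approach to that problem requires the nonlinear filter, which is usually infinite-dimensional and depends on the whole law of $M$.

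Our approach is easiest to see for a quadratic drift,

$$b(x,\theta)=c(\theta)+L(\theta)x+Q(\theta,x)x,\tag{1.4}$$

where the matrix $Q(\theta,x)$ is linear in $x$. SGDCT is driven by a weighted residual $\zeta_t(dX_t-b(X_t,\theta)\,dt)$, and we call the weight $\zeta$ an instrument. Integration by parts removes $dX_t$, and $X_t\,dt$ can be replaced by $dY_t$ without bias. The obstacle is the quadratic term, since white noise cannot be squared. We therefore let the observations drive the instrument:

$$d\zeta_t=\alpha_t\,dt-\zeta_t\,Q(\theta,dY_t),$$

with $\alpha$ any observable process. The quadratic terms in $d(\zeta_tX_t)$ then cancel, and for $\theta=\theta^*$,

$$d(\zeta_tX_t)=(\alpha_t+\zeta_tL(\theta))\,dY_t+\zeta_tc(\theta)\,dt+d(\text{martingale}).$$

The left side integrates to a boundary term. Thus the first two terms on the right give an exact and observable estimating function, whatever the law of $M$.

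For a drift of degree $p$, this cancellation removes one factor of $X_t$. We estimate the remaining $p-1$ factors by smoothing at several scales and combining the scales sparsely. Up to small powers, a bias of order $\delta$ then costs a variance of order $\delta^{2-p}/T$, and the two balance at $\delta=T^{-1/p}$.

We prove four results. In the upper bounds the drift is polynomial in $x$ and affine in $\theta$, the parameter lies in a known ball, $X$ has bounded moments, and the excitation matrix of the fully observed problem is bounded below.

1. For $p\le2$ and stable time averages, a suitably tuned recursion with $n+dn+d$ variables converges almost surely from every starting point, at rate $t^{-1/2}$ in probability (Theorem 2.7).
2. For every $p\ge2$ and $\eta>0$, a finite-dimensional recursion attains $T^{-1/p+\eta}$ uniformly over the noise, with no mixing or Markov assumption (Theorem 2.11).
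3. In scalar one-parameter models of degree $p\ge2$ whose drift points into some interval, no estimator has a uniform rate better than $T^{-1/p}$ (Theorem 3.1). The least favourable signals are pure-jump Markov chains, and for $p\ge3$ their largest jump intensity grows with $T$.
4. If the generator of $X$ preserves polynomials, as it does for additive Lévy noise, the rate $T^{-1/2+\eta}$ is attainable for every $p$, with constants that depend on the generator (Proposition 3.2).

Hence degree two is the threshold for estimation at the parametric rate under unspecified noise. This threshold lies beyond the linear models, and it includes the Lorenz systems.

For fully observed diffusions, SGDCT is due to Sirignano and Spiliopoulos (2017, 2020), and Bourguin et al. (2026) quantify its fluctuations. Under partial observation, linear Gaussian models are well understood, see Kallianpur and Selukar (1991), Kutoyants (2019), and Gaudlitz and Gökalp (2026). For nonlinear diffusions, Surace and Pfister (2019) show that online gradient ascent approaches the stationary points of the likelihood, under ergodicity assumptions on the filter and its derivative. Beskos et al. (2021) and Ruzayqat and Jasra (2022) develop particle methods, the latter for Lévy-driven signals. These methods need a fully specified noise. Local averaging, as in Favetto (2014), applies when the measurement error vanishes on averaging over short windows, which it does not in (1.3). We know of no earlier rate for a nonlinear drift under (1.3) with unspecified $M$.

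Several of our tools are classical. Cancelling unobserved terms with an adjoint equation is the duality of Kalman and Bucy (1961), extended to nonlinear filtering by Kim and Mehta (2024). Abdulle et al. (2023) use exponentially smoothed data as an instrument. Unbiased estimation of polynomial functionals in white noise goes back to Ibragimov et al. (1986), sparse combination of scales to Smolyak (1963), and bilinear realisation of Volterra series to Brockett (1976). The lower bound matches moments, as in Lepski et al. (1999), here under the constraint that the hidden process has a prescribed drift.

Section 2 states the conditions and constructs the estimators. Section 3 contains the lower bound, the case of regular noise, and examples. Section 4 concludes, and the Appendix proves an averaging lemma.

## 2. Online recursive estimators

### 2.1. Conditions and moment bounds

We write $|\cdot|$ for the Euclidean or Frobenius norm. Constants $C$ may change from line to line and never depend on time.

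**Condition 2.1.** The drift is $b(x,\theta)=f(x)+F(x)\theta$, where $f:\mathbb R^n\to\mathbb R^n$ and $F:\mathbb R^n\to\mathbb R^{n\times d}$ are known polynomials of degree at most $p$, with $p\ge2$. The parameter $\theta^*$ lies in the interior of a known closed ball $\Theta$.

**Condition 2.2.** The process $X$ is càdlàg, $M$ is a martingale, and $\sup_t\mathbb E|X_t|^q\le K_q<\infty$ for every $q\ge1$.

Define

$$H_t:=\frac1t\int_0^tF(X_s)^\top F(X_s)\,ds,\qquad \operatorname{av}(u):=\limsup_{t\to\infty}\frac1t\int_0^tu_s\,ds.$$

The next condition is used only in Section 2.2.

**Condition 2.3.** Almost surely, $\operatorname{av}(|X|^q)\le K_q$ for every $q$, and $H_t$ converges to a deterministic matrix $H\succeq\lambda I$, where $\lambda>0$.

Conditions 2.2 and 2.3 hold for a positive Harris recurrent solution of (1.1) with bounded moments and an invariant density, provided that the columns of $F$ are linearly independent functions. Masuda (2007) gives criteria for ergodicity and moment bounds in the model (1.2).

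We work in the filtration $(\mathcal F_t)$ generated by $X$ and $W$. By independence, $M$ and $W$ are martingales in it and $[M,W]=0$.

**Lemma 2.4. Moment bounds.** *Under Conditions 2.1 and 2.2, the variables*

$$\sup_{t\le s\le t+2}|X_s|,\qquad \operatorname{tr}([M]_{t+2}-[M]_t),\qquad\sum_k|X_{s_k}-X_{s_{k-1}}|^2$$

*are bounded in every $L^q$, uniformly in $t$ and in the deterministic points $s_0<s_1<\cdots$ of $[t,t+2]$.*

**Proof.** The variable $\int_t^{t+2}|b(X_s,\theta^*)|\,ds$ is bounded in every $L^q$. By (1.1), so is $M_{t+2}-M_t$. Apply the inequalities of Doob and Burkholder–Davis–Gundy (BDG), in continuous and in discrete time. ∎

### 2.2. Convergence for a quadratic drift

Let $p=2$ and write the drift as in (1.4). Fix $\rho,\kappa\ge1$ and the learning rate $\beta_t=g/(1+t)$. The estimator has state $(U,\zeta,\theta)\in\mathbb R^n\times\mathbb R^{d\times n}\times\Theta$. It starts from $U_0=0$, $\zeta_0=0$ and any $\theta_0\in\Theta$, and follows

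$$
\begin{aligned}
dU_t&=\rho\,(dY_t-U_t\,dt),\\
d\zeta_t&=\alpha_t\,dt-\zeta_t\,Q(\theta_t,dY_t),\\
d\theta_t&=-\beta_t\big[(\alpha_t+\zeta_tL(\theta_t))\,dY_t+\zeta_tc(\theta_t)\,dt\big]-d\ell_t.
\end{aligned}\tag{2.1}
$$

Here $d\ell$ is the reflection term, directed along the outward normal of $\partial\Theta$, and

$$\alpha_t:=\kappa(Z_t-\zeta_t)-|\zeta_t|^2\zeta_t,\qquad Z_t:=\Big(F(U_t)-\frac\rho4\Delta F\Big)^\top,$$

where $\Delta F$ is the constant entrywise Laplacian. The process $Z$ is a proxy for $F(X)^\top$, and the cubic term keeps the moments of $\zeta$ bounded. If $X$ is Markov, so is $(X,U,\zeta,\theta)$.

**Lemma 2.5. Error decomposition.** *Let $e_t=\theta_t-\theta^*$ and $A_t=\zeta_tF(X_t)$. Then*

$$de_t=\beta_t\big[-A_te_t\,dt+d\Xi_t-d(\zeta_tX_t)\big]-d\ell_t,$$

*where*

$$d\Xi_t=\zeta_t\,dM_t-\zeta_tQ(\theta_t,dW_t)X_t-(\alpha_t+\zeta_tL(\theta_t))\,dW_t.$$

**Proof.** Evaluate $c,L,Q$ at $\theta_t$. We have

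$$
\begin{aligned}
(d\zeta)X&=\alpha X\,dt-\zeta Q(X)X\,dt-\zeta Q(dW)X,\\
\zeta\,dX&=\zeta\big(c+LX+Q(X)X\big)\,dt-Ae\,dt+\zeta\,dM.
\end{aligned}
$$

Since $[\zeta,X]=0$ and $X\,dt=dY-dW$, the sum is

$$d(\zeta X)=(\alpha+\zeta L)\,dY+\zeta c\,dt-Ae\,dt+d\Xi.$$

Substitute this in (2.1). ∎

The dependence of $\zeta$ on past estimates creates no remainder in this identity. It remains to show that $A$ is positive on average.

**Lemma 2.6. Averaging.** *Suppose Conditions 2.1 to 2.3 hold with $p=2$. The system (2.1) has a unique global solution, and the suprema of $|U|$ and $|\zeta|$ over unit intervals are bounded in every $L^q$.*

*Moreover, there are thresholds $\rho_0$ and $\kappa_0(\rho)$, which depend only on $b,\Theta,\lambda$ and $(K_q)$, such that for $\rho\ge\rho_0$ and $\kappa\ge\kappa_0(\rho)$,*

$$A_t=H+J_t'+r_t.$$

*Here $J$ and $r$ are adapted, $J$ is absolutely continuous with finite moments, and almost surely $J_t=o(t)$, $\operatorname{av}(|r|)\le\lambda/8$ and $\operatorname{av}(|A|)\le C$.*

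The proof is in Appendix A.1.

**Theorem 2.7. Parametric rate for a quadratic drift.** *Suppose Conditions 2.1 to 2.3 hold with $p=2$. If $\rho\ge\rho_0$, $\kappa\ge\kappa_0(\rho)$ and $g\lambda>1$, then $\theta_t\to\theta^*$ almost surely, and $\sqrt t\,(\theta_t-\theta^*)$ is bounded in probability.*

**Proof.** Put

$$v=e+\beta\zeta X,\qquad P=I+\beta J,\qquad\tilde v=Pv,\qquad u=(A-g^{-1}I)\zeta X.$$

Since $\beta'=-\beta^2/g$, Lemmas 2.5 and 2.6 give

$$d\tilde v=-\beta\big[H+r+\beta J(A+g^{-1}I)\big]v\,dt+P\big(\beta^2u\,dt+\beta\,d\Xi-d\ell\big).$$

For $\eta\in(0,1/2)$ let $a_t=2|r_t|+2\eta(|H|+|A_t|+g^{-1})$. Choose $\eta$ so small that $\operatorname{av}(a)<\lambda/2$. Let $\tau$ be the first time $t\ge t_0$ at which one of the inequalities

$$\beta_t|J_t|\le\eta,\qquad\beta_t|\zeta_tX_t|\le\eta,\qquad\int_0^ta_s\,ds\le\frac{\lambda t}2$$

fails. The moment bounds and the Borel–Cantelli lemma give $\beta_t|\zeta_tX_t|\to0$ almost surely. Hence $\mathbb P(\tau=\infty)\to1$ as $t_0\to\infty$.

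On $[t_0,\tau)$ we have $|\tilde v|\le C$, $|v|\le2|\tilde v|$ and $|v-\tilde v|\le2\eta|\tilde v|$. If $\theta_t\in\partial\Theta$, with outward unit normal $\mathbf n$, then

$$\langle\tilde v,P\mathbf n\rangle\ge\langle e,\mathbf n\rangle-C\eta\ge\operatorname{dist}(\theta^*,\partial\Theta)-C\eta.$$

We take $\eta$ small enough that this is positive, so reflection decreases $|\tilde v|^2$. Itô's formula gives, up to time $\tau$,

$$d|\tilde v|^2\le-2\beta(\lambda-a)|\tilde v|^2dt+C\beta^2\big(|u|\,dt+d\operatorname{tr}[\Xi]\big)+d(\text{martingale}).$$

To remove the random coefficient $a$, define

$$\Lambda_t:=\sup_{t_0\le s\le t}\int_s^t\beta_{s'}(2a_{s'}-\lambda)\,ds'.$$

Then $d\Lambda\ge\beta(2a-\lambda)\,dt$. For $t\le\tau$, integration by parts gives $\int_s^t\beta a\le g\lambda/2+(\lambda/2)\int_s^t\beta$, so $0\le\Lambda_t\le g\lambda$. Thus $V=e^{-\Lambda}|\tilde v|^2$ satisfies

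$$dV\le-\lambda\beta V\,dt+C\beta^2\big(|u|\,dt+d\operatorname{tr}[\Xi]\big)+d(\text{martingale}).\tag{2.2}$$

By Lemmas 2.4 and 2.6, the measure in parentheses has bounded expected mass on unit intervals. Multiply by $(1+t)^{g\lambda}$, stop at $\tau$, and take expectations. Since $g\lambda>1$,

$$\mathbb E\big[V_t\mathbf 1_{\{\tau=\infty\}}\big]\le C(t_0)/t.$$

By (2.2) and the Robbins–Siegmund almost-supermartingale theorem, $V_{t\wedge\tau}$ converges almost surely. The last bound shows that its limit is zero on $\{\tau=\infty\}$. Finally, $|e_t-v_t|=\beta_t|\zeta_tX_t|$ tends to zero almost surely and is $O(1/t)$ in $L^1$. Let $t_0\to\infty$. ∎

### 2.3. Sparse instruments for a drift of higher degree

Now let $p\ge2$ be arbitrary and write

$$b(x,\theta)=c(\theta)+R(x,\theta)x,$$

where the matrix $R$ is affine in $\theta$ and has degree at most $p-1$ in $x$. Fix a horizon $T\ge4$ and an integer $N\ge1$, and set

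$$\varrho=T^{-1/(pN)},\qquad h=\varrho^{\,p-1},\qquad\delta_j=\varrho^{\,j+1}\quad(1\le j\le N).\tag{2.3}$$

Split time into $m=\lfloor T/(2h)\rfloor$ blocks $[t_i-h,t_i+h]$, where $t_i=(2i-1)h$. In a given block, put

$$Z=F\Big(\frac1h\int_{t_i-h}^{t_i}X_s\,ds\Big)^\top,\qquad x_s=X_{t_i+s}\quad(0\le s\le h).$$

Functions on $[0,h]$ are extended by zero to $s<0$. Let $\mathsf K_\delta$ be convolution with $k_\delta(s)=\delta^{-1}e^{-s/\delta}\mathbf 1_{\{s\ge0\}}$, so that

$$\delta\,(\mathsf K_\delta u)'=u-\mathsf K_\delta u.$$

Define $R_0=0$ and $R_j=R\big((2\mathsf K_{\delta_j}-\mathsf K_{\delta_j}^2)x,\theta\big)$ for $1\le j\le N$.

An exact cancellation would require a matrix $\Phi$ with $\Phi'=-\Phi R(x,\theta)$. We expand its Picard series over the scales and keep few terms. For a word $\mathbf j=(j_1,\dots,j_k)$ of positive integers, let $|\mathbf j|=j_1+\dots+j_k$, and define

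$$
\Phi^{\varnothing}=I,\qquad
\Phi^{(\mathbf j,j)}_s=-\int_0^s\Phi^{\mathbf j}(R_j-R_{j-1})\,dr,\qquad
\Phi=\sum_{|\mathbf j|\le N}\Phi^{\mathbf j}.
$$

With $E_j:=R(x,\theta)-R_j$, summing over the last letter gives

$$\Phi'+\Phi R(x,\theta)=\sum_{|\mathbf j|\le N}\Phi^{\mathbf j}E_{N-|\mathbf j|}.\tag{2.4}$$

Let $w(s)=6s(h-s)/h^2$. The ideal estimating function of block $i$ is

$$G_i(\theta):=-Z\int_0^h\big(w'\Phi x+w\Phi c(\theta)\big)\,ds.$$

The function $w\Phi x$ vanishes at both ends of $[0,h]$. Integration by parts therefore yields

$$G_i(\theta)=\Big(Z\int_0^hw\Phi F(x)\,ds\Big)(\theta^*-\theta)+Z\int_0^hw\Phi\,dM_{t_i+s}+D_i(\theta),\tag{2.5}$$

with the deviation term

$$D_i(\theta):=Z\int_0^hw\big(\Phi'+\Phi R(x,\theta)\big)x\,ds.$$

We must show that the errors at different scales multiply inside the iterated integrals. For a function $u$ on $[0,h]$, put

$$
\omega_\delta(u)^2=\int_0^\infty k_\delta(r)\int_0^h|u_s-u_{s-r}|^2\,ds\,dr,\qquad
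\|u\|_*=\|u\|_\infty+\max_{j\le N}\frac{\omega_{\delta_j}(u)}{\sqrt{\delta_j}}.
$$

The triangle inequality and the inequalities of Minkowski and Jensen give, for $\delta\in\{\delta_1,\dots,\delta_N\}$,

$$
\|uv\|_*\le\|u\|_*\|v\|_*,\qquad
\|\mathsf K_\delta u\|_*\le\|u\|_*,\qquad
\|u-\mathsf K_\delta u\|_{L^2}\le\sqrt\delta\,\|u\|_*.\tag{2.6}
$$

Also $\|1\|_*\le2$. If $u$ is absolutely continuous with $u_0=0$, then $\int_0^h|u_s-u_{s-r}|^2ds\le r\|u'\|_{L^1}^2$, so

$$\|u\|_*\le2\|u'\|_{L^1}.\tag{2.7}$$

**Lemma 2.8.** *For scalar functions $u,v$ and $\delta\in\{\delta_1,\dots,\delta_N\}$,*

$$\Big\|\int_0^\cdot u\,(1-\mathsf K_\delta)^2v\,ds\Big\|_*\le8\delta\,\|u\|_*\|v\|_*.$$

**Proof.** Let $y=(1-\mathsf K_\delta)^2v$ and $z=\mathsf K_\delta(1-\mathsf K_\delta)v$, so that $y=\delta z'$. Then

$$\int_0^suy\,dr=\delta\,(\mathsf K_\delta u)_s\,z_s+\int_0^s(u-\mathsf K_\delta u)(y-z)\,dr.$$

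By (2.6), the first term has norm at most $2\delta\|u\|_*\|v\|_*$. Also $\|y-z\|_{L^2}\le3\sqrt\delta\|v\|_*$. By Cauchy–Schwarz, the last integrand has $L^1$ norm at most $3\delta\|u\|_*\|v\|_*$. Apply (2.7). ∎

**Proposition 2.9. Size of the deviation term.** *Suppose Conditions 2.1 and 2.2 hold, and let $\Gamma_i=1+\|x\|_*+\sup_{|s-t_i|\le h}|X_s|$. The variables $\Gamma_i$ are bounded in every $L^q$, uniformly in $i$ and $T$. For all $\theta\in\Theta$,*

$$\|\Phi-I\|_\infty\le C\,\Gamma_i^C\varrho,\qquad|D_i(\theta)|\le C\,\Gamma_i^C\varrho^{N+1}.$$

**Proof.** For $r>0$,

$$\int_0^h|x_s-x_{s-r}|^2ds\le r\|x\|_\infty^2+\int_0^r\sum_{k\ge1:\ a+kr\le h}|x_{a+kr}-x_{a+(k-1)r}|^2\,da.$$

By Lemma 2.4, the right side has $L^q$ norm at most $Cr$. Hence $\omega_\delta(x)^2$ has $L^q$ norm at most $C\delta$. There are only $N$ scales, so the first claim follows.

Next, for every scalar function $u$ and $0\le j\le N$,

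$$\Big\|\int_0^\cdot uE_j\,ds\Big\|_*\le C\,\Gamma_i^C\varrho^{\,j+1}\|u\|_*.\tag{2.8}$$

For $j=0$ this follows from (2.7) and $h\le\varrho$. For $j\ge1$, let $\tilde x=(2\mathsf K_{\delta_j}-\mathsf K_{\delta_j}^2)x$. Each entry of $E_j$ is a sum of coordinates of $x-\tilde x=(1-\mathsf K_{\delta_j})^2x$, multiplied by polynomials in $(x,\tilde x)$. By (2.6), these polynomials have norm at most $C\Gamma_i^C$, so Lemma 2.8 gives (2.8).

Since $R_j-R_{j-1}=E_{j-1}-E_j$, induction on the length of the word gives

$$\|\Phi^{\mathbf j}\|_*\le C\,\Gamma_i^C\varrho^{|\mathbf j|}.$$

This proves the bound on $\Phi-I$. To bound $D_i$, insert (2.4) and apply (2.8), taking for $u$ the product of $w$, an entry of $\Phi^{\mathbf j}$ and a coordinate of $x$. Since $\|w\|_*\le6$, each term is at most $C\Gamma_i^C\varrho^{|\mathbf j|}\varrho^{N-|\mathbf j|+1}$. ∎

### 2.4. Convergence for a drift of degree $p$

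The function $G_i$ is a polynomial in $\theta$ of degree at most $N+1$. Each of its coefficients is a finite sum

$$\sum_k\int_{s_1<\dots<s_k}g_k(s_1,\dots,s_k)\cdot(X_{s_1}\otimes\dots\otimes X_{s_k})\,ds_1\cdots ds_k\tag{2.9}$$

over the block, with deterministic kernels. Define $\widehat G_i(\theta)$ by replacing each $X_s\,ds$ with $dY_s$, in the Itô sense.

**Lemma 2.10.** *Suppose Conditions 2.1 and 2.2 hold.*

*(i) Given $X$, the $\widehat G_i$ are independent with means $G_i$. Their coefficients have conditional variances at most*

$$C\,\Gamma_i^C\,h^{-(p+1)}\varrho^{-N(p-2)}.$$

*(ii) The coefficients of $\widehat G_i$ are computed by a linear SDE driven by $Y$, whose dimension depends only on $n,d,p,N$.*

**Proof.** (i) Condition on $X$. Different blocks use disjoint increments of $W$, which gives independence. Write $dY=X\,ds+dW$ in the outermost integral and use induction, with Itô's isometry and Cauchy–Schwarz. An iterated integral with kernel $g_k$ then has as its mean the corresponding term of (2.9). Its second moment is at most $C(1+\|X\|_{L^2}^2)^k\|g_k\|_{L^2}^2$, with norms taken on the block.

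It remains to bound the kernels. We do this before ordering the time variables, which changes only the constants. The kernel $\tilde k_\delta$ of $2\mathsf K_\delta-\mathsf K_\delta^2$ satisfies $\|\tilde k_\delta\|_{L^1}\le3$ and $\|\tilde k_\delta\|_{L^2}^2\le C/\delta$. For $1\le l\le p-1$ and $\delta_j\le\delta\le1$,

$$
\Big\|\int_0^h|\tilde k_\delta|(s-\cdot)^{\otimes l}\,ds\Big\|_{L^2}^2
\le h\,\|\tilde k_\delta\|_{L^1}^2\|\tilde k_\delta\|_{L^2}^{2(l-1)}
\le Ch\,\delta_j^{2-p}\le C\varrho^{-j(p-2)}.\tag{2.10}
$$

The final bound also holds for $l=0$, when the left side is $h^2$.

Expand the contribution of a word $\mathbf j$ into monomials, take absolute values of the kernels, and drop the ordering constraints in $\Phi^{\mathbf j}$. Each kernel is then dominated by a tensor product of:

- one factor from $Z$, of squared norm at most $Ch^{-p}$;
- one factor of the form (2.10) for each letter of $\mathbf j$;
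- the function $|w'|$ or the number $h$, of squared norm at most $C/h$.

The number of terms is bounded and $|\mathbf j|\le N$, so (i) follows.

(ii) Consider the following variables within a block, and assign them weights.

- The running average that defines $Z$, and the coordinates of $\mathsf K_{\delta_j}x$ and $\mathsf K_{\delta_j}^2x$, have weight $1$.
- The coefficients in $\theta$ of $\Phi^{\mathbf j}$, for a word of length $k\ge1$, have weight $k(p-1)$.
- The coefficients of the running integral that defines $G_i$ have weight $p+N(p-1)$.

The derivative of each variable is affine in $X_s$, and its coefficients are polynomials in the variables of no larger weight. Hence the finite vector $S$ of all monomials of weight at most $p+N(p-1)$ solves

$$dS_s=\mathsf A_0(s)S_s\,ds+\sum_{l=1}^n\mathsf A_l(s)S_s\,X^l_s\,ds,$$

with deterministic matrices and a deterministic initial value. Replace $X^l_s\,ds$ with $dY_s^l$. The Picard expansions of the two equations have the same kernels, and the kernels of the functional (2.9) are unique. The coordinates that gave $G_i$ therefore now give $\widehat G_i$. ∎

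After each block, the agent adds $\widehat G_i$ to a running total and resets the SDE. The estimator is a measurable minimiser

$$\hat\theta_T\in\arg\min_{\theta\in\Theta}|\widehat G(\theta)|,\qquad\widehat G:=\frac1{mh}\sum_{i=1}^m\widehat G_i.$$

**Theorem 2.11. Rate for a drift of degree $p$.** *Suppose Conditions 2.1 and 2.2 hold. For all $\lambda>0$, $u\ge1$ and $T\ge4$,*

$$\mathbb P\Big(|\hat\theta_T-\theta^*|>u\,T^{-1/p+p/N},\ \ H_T\succeq\lambda I\Big)\le C\big(u^{-1}+T^{-1/(2pN)}\big),$$

*where $C$ depends only on $b,\Theta,N,\lambda$ and $(K_q)$.*

**Proof.** By (2.5),

$$\widehat G(\theta)=\bar A(\theta)(\theta^*-\theta)+\mathcal R(\theta),\qquad
\bar A(\theta)=\frac1{mh}\sum_iZ\int_0^hw\Phi F(x)\,ds.$$

The remainder $\mathcal R$ has three parts, and we bound the supremum of each over $\Theta$ in $L^1$. The first two are polynomials in $\theta$ of bounded degree, so it suffices to bound their coefficients.

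By Lemma 2.10 and (2.3), the terms $\widehat G_i-G_i$ contribute at most

$$C\,T^{-1/2}h^{-(p+2)/2}\varrho^{-N(p-2)/2}=C\,T^{-1/p}h^{-(p+2)/2}.$$

The integrals against $M$ have predictable integrands, so they are orthogonal across blocks. Their second moments are bounded by Lemma 2.4 and Proposition 2.9, and they contribute at most $C(Th)^{-1/2}$. The deviation terms contribute at most $C\varrho^{N+1}/h\le CT^{-1/p}/h$. Since $h^{-(p+2)/2}\le T^{p/N}$,

$$\mathbb E\sup_\Theta|\mathcal R|\le C\,T^{-1/p+p/N}.\tag{2.11}$$

Let $o_i$ be the oscillation of $X$ on block $i$. Doob's inequality and the orthogonality of the increments of $M$ give $\sum_i\mathbb E\,o_i^2\le CT$. Since $\int_0^hw=h$, Proposition 2.9 gives

$$\Big|\frac Zh\int_0^hw\Phi F(x)\,ds-\frac1{2h}\int_{t_i-h}^{t_i+h}(F^\top F)(X_s)\,ds\Big|\le C\,\Gamma_i^C(\varrho+o_i).$$

Average over the blocks and use Cauchy–Schwarz. The final incomplete block contributes $O(h/T)$, so

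$$\mathbb E\sup_\Theta|\bar A-H_T|\le C(\varrho+\sqrt h)\le C\sqrt\varrho.\tag{2.12}$$

Suppose $H_T\succeq\lambda I$ and $\sup_\Theta|\bar A-H_T|\le\lambda/2$. The inequality $|\widehat G(\hat\theta_T)|\le|\widehat G(\theta^*)|$ then implies

$$\frac\lambda2|\hat\theta_T-\theta^*|\le2\sup_\Theta|\mathcal R|.$$

Apply Markov's inequality to (2.11) and (2.12). ∎

## 3. Performance of the estimators

### 3.1. Optimality of the exponent

In this subsection $n=d=1$ and $b(x,\theta)=f(x)+\theta F(x)$, where $f$ and $F$ need only be continuous. Fix $\theta^0$ in the interior of $\Theta$ and put $b_0=b(\cdot,\theta^0)$.

**Theorem 3.1. Lower bound.** *Let $x_-<x_+$ satisfy $b_0(x_-)>0>b_0(x_+)$ and $F(x_\pm)\ne0$. Let $p\ge2$, and suppose that the functions*

$$1,\ x,\ \dots,\ x^{p-1},\qquad b_0,\ xb_0,\ \dots,\ x^{p-3}b_0\tag{3.1}$$

*are linearly independent on $\{x\in(x_-,x_+):F(x)\ne0\}$. The second group is empty when $p=2$.*

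*Then there are $c>0$ and a finite set $\mathcal X\subset[x_-,x_+]$, on which $F$ does not vanish, with the following property. For every large $T$, there are two irreducible time-homogeneous Markov chains on $\mathcal X$ that satisfy (1.1) with parameters $\theta^0$ and $\theta^1=\theta^0+2cT^{-1/p}$, such that every estimator $\hat\theta$ based on $(Y_t)_{t\le T}$ has*

$$\max_{j=0,1}\mathbb P_j\big(|\hat\theta-\theta^j|\ge cT^{-1/p}\big)\ge\tfrac14.$$

If $b_0$ is a polynomial of degree $p$, the functions (3.1) have distinct degrees, so they are independent. The two chains satisfy Condition 2.2 and $H_T\ge\min_{\mathcal X}F^2>0$, with constants that do not depend on $T$. Thus the exponent $1/p$ in Theorem 2.11 is sharp.

**Proof.** Write $\varepsilon=\theta^1-\theta^0$ and $b_1=b_0+\varepsilon F$. Choose a set $\mathcal X_0$ of $2p-2$ interior points with $F\ne0$, on which the functions (3.1) are independent. Put $\mathcal X=\mathcal X_0\cup\{x_-,x_+\}$ and $K=\max|x_\pm|$.

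*Step 1. Chains with a prescribed drift.* Fix $a>0$ such that

$$a|\mathcal X_0|(x_+-x_-)\le\tfrac12\min|b_0(x_\pm)|.$$

For small $\delta$ and a sign $e\in\{-,+\}$, let $\mu_e^0$ put mass $a\delta$ on each point of $\mathcal X_0$ and the remaining mass on $x_e$. Its mean $\bar x_e$ satisfies $|\bar x_e-x_e|\le\delta|b_0(x_e)|/2$. Below we choose probabilities $\mu^1_e$ with the same means. Define

$$u^j_+(x)=\frac{x+\delta b_j(x)-\bar x_-}{\bar x_+-\bar x_-},\qquad u_-^j=1-u_+^j.$$

For small $\delta$ and $\varepsilon$, these numbers lie in $(0,1)$ on $\mathcal X$. The values $u^j_-(x_+)$ and $u^j_+(x_-)$ lie in $[\delta/C,C\delta]$, and all other values are bounded away from zero.

Chain $j$ starts from $\mu_+^j$ and is refreshed at the times of a Poisson process of rate $1/\delta$. From state $x$, it draws a sign $e$ with probability $u^j_e(x)$, and then a new state from $\mu_e^j$. Its drift is

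$$\delta^{-1}\big(u^j_+(x)\bar x_++u^j_-(x)\bar x_--x\big)=b_j(x),$$

so (1.1) holds.

For $p=2$, take $\mu^1_e=\mu^0_e$ and keep $\delta$ fixed. Even if all times, signs and states are revealed, each refreshment contributes at most $C\varepsilon^2\delta$ to the Kullback–Leibler divergence. The total is at most $CT\varepsilon^2$, and we go to Step 4. In Steps 2 and 3, $p\ge3$.

*Step 2. Matching moments.* We seek $\mu_e^1=\mu_e^0+\nu_e$, with $\nu_e$ a signed measure on $\mathcal X_0$, such that the following integrals do not depend on $j$:

$$
\int x^k\,d\mu_e^j\ \ (0\le k\le p-2),\qquad
\int x^kb_j\,d\mu_e^j\ \ (0\le k\le p-3),\qquad
\int x^{p-2}(x+\delta b_j)\,d\mu_e^j.
$$

These are $2p-2$ linear equations for $\nu_e$, with right sides of order $\varepsilon$. As $\delta,\varepsilon\to0$, their matrix tends to the invertible matrix of values of (3.1) on $\mathcal X_0$. Hence $|\nu_e|\le C_1\varepsilon$. Set $\varepsilon=a\delta/(2C_1)$. Then $\mu_e^1$ is a probability with the same support and mean as $\mu_e^0$.

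Define the $2\times2$ matrices

$$S_k^j(e,e')=\int x^k\,u^j_{e'}(x)\,\mu_e^j(dx).$$

In the maximum row-sum norm,

$$S_k^1=S_k^0\quad(k\le p-2),\qquad\|S_k^j\|\le K^k,\qquad\|S_k^1-S_k^0\|\le C\varepsilon K^k.\tag{3.2}$$

*Step 3. Comparing the observations.* Put $e_0=+$. Let $x_i\sim\mu^j_{e_{i-1}}$ be the successive states, $\tau_i$ their holding times, and $e_i$ the sign drawn from $x_i$. We reveal all the $\tau_i$, together with every $l$-th sign, where $l=\lceil1/\delta\rceil$.

Given the holding times, the normalised increments of $Y$ are

$$y_i=\sqrt{\tau_i}\,x_i+\text{independent standard normal variables}.$$

The remaining Brownian bridges carry no information. Each revealed sign separates the past from the future, so it suffices to study one group of $l$ steps.

Condition on the holding times of the group and on its initial sign $e$. Let $\mathrm{He}_k$ be the Hermite polynomials. With respect to standard Gaussian measure, the density of $(y_1,\dots,y_l)$ jointly with the final sign $e'$ is

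$$
\phi_j(y)=\sum_{k_1,\dots,k_l\ge0}\big(S^j_{k_1}\cdots S^j_{k_l}\big)(e,e')\prod_{i=1}^l\frac{\tau_i^{k_i/2}\,\mathrm{He}_{k_i}(y_i)}{k_i!}.
$$

Let $n(\mathbf k)=\#\{i:k_i\ge p-1\}$. By (3.2) and telescoping, the two matrix products differ by at most $C\varepsilon\,n(\mathbf k)K^{k_1+\dots+k_l}$.

Gaussian hypercontractivity (Nelson, 1973) states that $\|\phi\|_4^2\le\sum_q3^q\|\phi^{(q)}\|_2^2$, where $\phi^{(q)}$ is the component of $\phi$ of Hermite degree $q$. Therefore

$$\|\phi_1-\phi_0\|_4^2\le C\varepsilon^2\sum_{\mathbf k}n(\mathbf k)^2\prod_{i=1}^l\frac{(3K^2\tau_i)^{k_i}}{k_i!}.$$

The off-diagonal entries of the stochastic matrix $S_0^0$ lie in $[\delta/C,C\delta]$. Thus every entry of $(S_0^0)^l$ is at least $1/C$. With $\hat x_i=\mathbb E_0[x_i\mid e,e']$, Jensen's inequality gives

$$\phi_0(y)\ge C^{-1}\exp\Big(\sum_i\sqrt{\tau_i}\,\hat x_iy_i-\frac{K^2}2\sum_i\tau_i\Big).$$

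Hence $\|1/\phi_0\|_2\le C\exp(C_2\sum_i\tau_i)$, where $C_2=3K^2/2$.

The conditional divergence of the group is at most its $\chi^2$ divergence, which is at most $\sum_{e'}\|\phi_1-\phi_0\|_4^2\,\|1/\phi_0\|_2$. We average over the holding times, using

$$\mathbb E\big[\tau_i^ke^{C_2\tau_i}\big]=\frac{k!\,\delta^k}{(1-C_2\delta)^{k+1}}.$$

With $z=3K^2\delta/(1-C_2\delta)$, the averaged divergence is at most

$$
C\varepsilon^2(1-C_2\delta)^{-l}\sum_{\mathbf k}n(\mathbf k)^2z^{k_1+\dots+k_l}
=C\varepsilon^2\big[(1-C_2\delta)(1-z)\big]^{-l}\,\mathbb E[\mathsf B^2],
$$

where $\mathsf B$ is binomial with parameters $l$ and $z^{p-1}$. The factor raised to the power $-l$ stays bounded, and $\mathbb E[\mathsf B^2]\le C\delta^{p-2}$. Each group therefore contributes at most $C\varepsilon^2\delta^{p-2}\le C\varepsilon^p$.

By the chain rule, the first $2\lceil T\rceil$ groups have total divergence at most $CT\varepsilon^p$. They cover $[0,T]$ with probability tending to one.

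*Step 4. Conclusion.* Take $\varepsilon=2cT^{-1/p}$ with $c$ small. By Pinsker's inequality, the two laws of $(Y_t)_{t\le T}$ are within $1/2$ in total variation for large $T$. The events $\{|\hat\theta-\theta^j|<\varepsilon/2\}$ are disjoint, so the two error probabilities sum to at least $1/2$. ∎

For $p\ge3$, these chains make short visits to interior states, which they leave with intensity of order $T^{1/p}$. The visits change the conditional drift while preserving the low-order moments that the observations resolve.

### 3.2. Regular noise

The loss in Theorem 3.1 is a price for uniformity over the noise. For a fixed regular generator, a simpler estimator nearly attains the parametric rate.

**Proposition 3.2.** *Suppose Conditions 2.1 and 2.2 hold. Suppose also that there is a linear map $\mathcal A$ from polynomials to polynomials, with $\mathcal Ax=b(x,\theta^*)$, such that $P(X_t)-\int_0^t\mathcal AP(X_s)\,ds$ is a martingale for every polynomial $P$.*

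*For each $N\ge1$ there is a finite-dimensional recursive estimator $\tilde\theta_T$, which does not use $\mathcal A$, such that for all large $T$,*

$$\mathbb P\Big(|\tilde\theta_T-\theta^*|>u\,T^{-1/2+p/(2N)},\ \ H_T\succeq\lambda I\Big)\le C\big(u^{-1}+T^{-1/(4N)}\big).$$

*The constant $C$ also depends on $\mathcal A$.*

**Proof.** Let $h=T^{-1/(2N)}$ and use consecutive blocks $[t_i-h,t_i+ph]$. Define $Z$ as in Section 2.3, and let $\widehat Z$ be its unbiased version as in Section 2.4.

Choose polynomials $\psi$ on $[0,1]$ and $\varphi_k$ on $[k-1,k]$, for $1\le k\le p$, such that

$$\int s^q\psi\,ds=\mathbf 1_{\{q=1\}},\qquad\int s^q\varphi_k\,ds=\mathbf 1_{\{q=0\}}\qquad(0\le q\le N).$$

Put

$$V_0=\frac1{h^2}\int_0^h\psi(s/h)\,dY_{t_i+s},\qquad V_k=\frac1h\int_{(k-1)h}^{kh}\varphi_k(s/h)\,dY_{t_i+s}.$$

Obtain $\hat b(\theta)$ from $b(x,\theta)$ by replacing each product of coordinates $x^{l_1}\cdots x^{l_k}$ with $V_1^{l_1}\cdots V_k^{l_k}$. Let $\tilde\theta_T$ minimise the norm of the average of

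$$\widetilde G_i(\theta):=\widehat Z\big(V_0-\hat b(\theta)\big).$$

This requires only finitely many running integrals.

Repeated use of the martingale property gives, for each polynomial $P$ and $s\le p$,

$$\mathbb E[P(X_{t+s})\mid\mathcal F_t]=\sum_{q\le N}\frac{s^q}{q!}\mathcal A^qP(X_t)+O(s^{N+1})$$

in every Lebesgue norm of finite order, uniformly in $t$. Apply this successively, starting from the latest time. For $0\le s_1\le\dots\le s_k\le ph$, the conditional mean of $X^{l_1}_{t_i+s_1}\cdots X^{l_k}_{t_i+s_k}$ is then a polynomial of degree at most $N$ in $(s_1,\dots,s_k)$, up to $O(h^{N+1})$. The kernels $\varphi_k$ extract its constant term, which is $X_{t_i}^{l_1}\cdots X_{t_i}^{l_k}$.

The variables $V_1,\dots,V_p$ use disjoint increments of $W$, and $\widehat Z$ is $O(h^{-p/2})$ in every $L^q$. Hence

$$\mathbb E[\widetilde G_i(\theta)\mid\mathcal F_{t_i}]=\widehat ZF(X_{t_i})(\theta^*-\theta)+O(h^{N-p/2}).$$

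The centred terms are martingale differences with $L^2$ norm $O(h^{-p-1/2})$, so their average is $O(T^{-1/2}h^{-p})$. By conditional independence given $X$, replacing $\widehat Z$ with $Z$ costs no more. As in (2.12), the average of $ZF(X_{t_i})$ is $H_T+O(\sqrt h)$ in $L^1$. Conclude as in Theorem 2.11. ∎

### 3.3. Examples

*Lorenz system with jumps.* Let

$$b(x,\theta)=\big(\theta_1(x_2-x_1),\ \ \theta_2x_1-x_2-x_1x_3,\ \ x_1x_2-\theta_3x_3\big)^\top.$$

Here $F(x)=\operatorname{diag}(x_2-x_1,\,x_1,\,-x_3)$ and $Q(\theta,y)x=(0,\,-y_1x_3,\,y_1x_2)^\top$. The recursion (2.1) has fifteen variables. When tuned as in Theorem 2.7, it recovers all three parameters at rate $t^{-1/2}$, for any noise that satisfies Conditions 2.2 and 2.3.

*Cubic drift.* The second example of Bhudisaksang and Cartea (2021) has $b(x,\theta)=-\theta x^3$ with $\theta>0$. Theorems 2.11 and 3.1, with $x_\pm=\pm1$, show that its minimax exponent under unspecified noise is $1/3$. For the additive Brownian and Poisson noise of their simulations, Proposition 3.2 gives every exponent below $1/2$.

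*A saturating drift.* Let $b(x,\theta)=-\theta\tanh x$ with $\theta>0$. Since $\tanh$ is not rational, the functions (3.1) are independent for every $p$. No estimator therefore has a polynomial rate uniformly over the noise. For each proposed rate, the obstruction already occurs among signals in $[-1,1]$ whose excitation is bounded below.

## 4. Conclusions and future research

Under moment and excitation conditions, a polynomial drift can be learned online through white noise with a finite-dimensional state and no model for the volatility or the jumps. Quadratic drifts admit an exact estimating equation and the parametric rate. For degree $p\ge3$, the exponent $1/p$ is attainable up to an arbitrarily small loss, and it is optimal in the scalar models of Theorem 3.1.

Several questions remain. We have not removed the factor $T^{p/N}$ in Theorem 2.11, and we do not prove a central limit theorem for (2.1). The lower bound does not determine the rate when the diffusion is uniformly elliptic and the jump intensity has a fixed bound. Finally, we observe every coordinate and assume that $X$ is independent of $W$. Entirely hidden coordinates, and controls that feed the observations back into the signal, are natural next steps.

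## Appendix A

### A.1 Proof of Lemma 2.6

*Existence and moments.* Given $X$, the system (2.1) is a normally reflected SDE on a smooth convex domain, with locally Lipschitz coefficients. It has a unique strong solution up to explosion (Tanaka, 1979).

Write $U=\bar X+O$, where

$$\bar X_t=\rho\int_0^te^{-\rho(t-s)}X_s\,ds.$$

The process $O$ is a Gaussian Ornstein–Uhlenbeck process independent of $X$, with covariance $\frac\rho2(1-e^{-2\rho t})I$. Thus $U$ and $Z$ have bounded moments.

Let $q\ge2$. Because $\theta_t$ is bounded, the drift of $|\zeta|^q$ is at most

$$q\kappa|\zeta|^{q-1}(|Z|-|\zeta|)-q|\zeta|^{q+2}+C(1+|X|)|\zeta|^q.$$

Young's inequality gives

$$d|\zeta|^q\le\Big[\kappa\big(|Z|^q-|\zeta|^q\big)+C(1+|X|)^{(q+2)/2}\Big]dt+d(\text{local martingale}),\tag{A.1}$$

with $C$ independent of $\kappa$. Localisation and the integrating factor $e^{\kappa t}$ exclude explosion and give $\sup_t\mathbb E|\zeta_t|^q<\infty$. The BDG inequality then bounds the suprema of $|U|$ and $|\zeta|$ over unit intervals.

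Consequently, every martingale below has unit increments bounded in $L^2$, and is $o(t)$ almost surely. By the Borel–Cantelli lemma, so is every boundary term in Itô's formula.

*Time averages.* Jensen's inequality gives $\operatorname{av}(|\bar X|^q)\le K_q$. The ergodic theorem for $O$ and (A.1) give

$$\operatorname{av}\big(|U|^q+|Z|^q+|\zeta|^q\big)\le C_{q,\rho},\tag{A.2}$$

uniformly in $\kappa\ge1$. In particular, $\operatorname{av}(|A|)\le C_\rho$.

Itô's formula for $|X|^2$ gives $\limsup_t t^{-1}\operatorname{tr}[M]_t\le C$. Applied to $|X-\bar X|^2$, it then gives

$$\operatorname{av}\big(|X-\bar X|^2\big)\le C/\rho,\tag{A.3}$$

with $C$ independent of $\rho$.

The process $\zeta-Z$ has drift $-\kappa(\zeta-Z)$ plus a remainder. This remainder and the diffusion coefficient are bounded by polynomials in $|X|,|U|,|\zeta|$ whose coefficients do not depend on $\kappa$. Itô's formula and (A.2) yield

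$$\operatorname{av}\big(|\zeta-Z|^2\big)\le C_\rho/\kappa.\tag{A.4}$$

*The decomposition.* Since $F$ is quadratic,

$$\bar Z_t:=\mathbb E[Z_t\mid X]=\Big(F(\bar X_t)-\frac\rho4e^{-2\rho t}\Delta F\Big)^\top.$$

Define

$$
\begin{aligned}
J_t&=t(H_t-H)+\int_0^t(Z_s-\bar Z_s)F(X_s)\,ds,\\
r_t&=\big(\zeta_t-Z_t+\bar Z_t-F(X_t)^\top\big)F(X_t).
\end{aligned}
$$

Then $A=H+J'+r$. By Cauchy–Schwarz, (A.3) and (A.4),

$$\operatorname{av}(|r|)\le C\rho^{-1/2}+C_\rho\,\kappa^{-1/2}.$$

This is at most $\lambda/8$ when first $\rho$ and then $\kappa$ are large enough.

Finally, given $X$, the process $Z-\bar Z$ is centred, with covariance bounded by

$$C_\rho(1+|\bar X_t|)(1+|\bar X_s|)e^{-\rho|t-s|}.$$

The integral in $J_t$ therefore has second moment $O(t)$, and it is $o(t)$ almost surely along $t=k^2$. The integral of $|Z-\bar Z||F(X)|$ over $[k^2,(k+1)^2]$ has second moment $O(k^2)$, so it is $o(k^2)$ almost surely. Together with $H_t\to H$, this gives $J_t=o(t)$. ∎
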